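# SHARP DIMENSION DEPENDENCE OF THE DISTRIBUTION FREE EXPONENTIAL BOUND FOR REGULAR KERNEL ESTIMATES OF A REGRESSION FUNCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For $|Y|\le K$, Devroye and Györfi showed that the $L_1$ error of a partitioning estimate exceeds $\varepsilon$ with probability at most $\exp(-c(\varepsilon/K)^2n)$ for large $n$, where $c$ depends neither on the distribution nor on the dimension $d$. We show that this does not extend to kernel estimates. For every nonnegative regular kernel and deterministic bandwidths $h_n\to0$, a constant valid for all distributions is at most $10\,(3/4)^{d/2}$. The order is sharp: if also $nh_n^d\to\infty$, the Gaussian kernel attains $c=\frac1{11}(3/4)^{d/2}$. Merely centering the cell of a cubic partition at the point of estimation reduces the best constant to order $2^{-d}$.

## INTRODUCTION

Consider a sample $(X_1,Y_1),\dots,(X_n,Y_n)$ of independent copies of a pair $(X,Y)$ with $X\in\mathbb R^d$ and $|Y|\le K$. Write $\mu$ for the law of $X$ and $m(x)=\mathbb E(Y\mid X=x)$. Call $c\ge0$ *admissible* for a sequence of estimates $m_n$ if, for every such distribution and every $\varepsilon>0$,

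$$\mathbb P\Big(\int|m_n(x)-m(x)|\,\mu(dx)>\varepsilon\Big)\le\exp(-c(\varepsilon/K)^2n)\tag{1}$$

for all sufficiently large $n$. Let $c^*$ be the supremum of the admissible numbers.

Devroye and Györfi (1985) proved that $1/400$ is admissible, in every dimension, for fixed partitions having, in each ball, $o(n)$ cells of vanishing diameter. We ask how much of this remains when the cells are replaced by a smoothing kernel.

A *kernel estimate* has the form

$$m_n(x)=\frac{\sum_{l=1}^nW((x-X_l)/h_n)\,Y_l}{\sum_{l=1}^nW((x-X_l)/h_n)},\tag{2}$$

where the $h_n>0$ are deterministic. If the denominator vanishes, $m_n(x)$ is the mean of all the $Y_l$.

Following Devroye and Krzyżak (1989), a Borel kernel $W\ge0$ is called *regular* if it is bounded away from zero near the origin and $\sum_C\sup_CW<\infty$, where $C$ runs over the cubes of a grid (the mesh is immaterial). Such a kernel is bounded, integrable, and tends to zero at infinity. No symmetry or continuity is required. Put

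$$\kappa(W)=\sup_\mu\int\frac{W(x)}{\int W(x-z)\,\mu(dz)}\,\mu(dx),\tag{3}$$

the supremum being over all probability measures. This is a population version of the constant in the first condition of Stone (1977). Covering arguments for its finiteness go back to Devroye and Wagner (1980).

Exponential convergence of (2) for all distributions with bounded $Y$ is due to Devroye and Krzyżak (1989). The known exponent is proportional to $1/\rho^2$, where $\rho\ge\kappa(W)$ is a covering constant; see Devroye, Györfi and Lugosi (1996, Chapter 10). For nearest neighbor estimates the square of a cone covering number plays the same role (Devroye, Györfi, Krzyżak and Lugosi, 1994). These bounds do not decide whether the dimension really affects the exponent, or whether a well chosen kernel could remove it.

The closest geometric results concern the indicator of the closed unit ball $B$ of a norm. Let $\tau$ be the largest number of points of $B$ whose mutual distances in that norm exceed one. Aldaz (2021) identified $\tau$ as the best uniform $L_1$ bound for averages over balls, that is, $\kappa(I_B)=\tau$. Arias-de-Reyna, Ball and Villa (1998) used the sharp Young inequality to show that two random points of $B$ are within distance one with probability at most $(3/4)^{d/2}$. We shall find that the same number governs the error probability of the best kernel estimate.

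## MAIN RESULTS

**Theorem 1** *For every regular kernel on $\mathbb R^d$ and every sequence $h_n\to0$,*

$$c^*\le10\,(3/4)^{d/2}.$$

*More precisely, there is a compactly supported $\mu$ with the following property. If $Y=\pm K$ with equal probabilities, independently of $X$, and $c>10\,(3/4)^{d/2}$, then for every sufficiently small $\varepsilon$ inequality (1) fails for infinitely many $n$.*

For the converse we need the usual conditions

$$h_n\to0,\qquad nh_n^d\to\infty.\tag{4}$$

**Theorem 2** *For a regular kernel, under (4), the number $1/(11\kappa(W))$ is admissible. The minimum of $\kappa(W)$ over regular kernels is exactly $(4/3)^{d/2}$, and it is attained by $W(x)=e^{-|x|^2/2}$. For this kernel, therefore,*

$$\tfrac1{11}(3/4)^{d/2}\le c^*\le10\,(3/4)^{d/2}.$$

**Theorem 3** *For any norm, $\tau\ge(4/3)^{d/2}$, and under (4) the estimate with $W=I_B$ satisfies*

$$\frac1{11\tau}\le c^*\le\frac5{2\tau}.$$

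*The upper bound also holds for the $k_n$-nearest neighbor estimate in that norm, with ties broken by indices, whenever $k_n\to\infty$ and $k_n/n\to0$.*

**Remark 1** For a cube, $\tau=2^d$: the vertices give the lower bound, and the part of $B$ in any orthant has diameter one. Thus $1/400$ is admissible when one averages over the grid cube containing $x$, but for $d\ge10$ it is not admissible when the same cube is centered at $x$. For $d\ge58$ it is admissible for no regular kernel. This includes the kernel $\prod_j(1-|x_j|)_+$, obtained by pooling the numerators and denominators of the cubic estimate over all shifts of the grid.

**Remark 2** The loss also occurs in discrimination, and at a fixed error level. For labels $\pm1$, let $L_n$ be the conditional error probability of the rule $\operatorname{sign}m_n$, and let $L^*$ be the Bayes error. Since $L_n-L^*\le\int|m_n-m|\,d\mu$, the tail bound of Theorem 2 applies to $L_n-L^*$. Conversely, under the assumptions of Theorem 1 and for $d\ge20$, there is a distribution for which

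$$\mathbb P(L_n-L^*>1/16)\ge\exp(-5\,(3/4)^{d/2}n)\tag{5}$$

for infinitely many $n$. This is proved together with Theorem 1.

**Remark 3** The measures constructed below are of Cantor type and depend on the estimate. No lower bound is claimed for designs with a density, for signed kernels, or for kernels and bandwidths chosen from the data. The constants $10$ and $1/11$ have not been optimized.

## PROOFS

By scaling we take $K=1$. All estimates considered have the form $m_n(x)=\sum_lw_{nl}(x)Y_l$, where the weights are nonnegative, sum to one, and depend only on $x,X_1,\dots,X_n$.

The examples make a small part of the sample carry a large part of the weight. Say that $\mu$ has a *$(p,\theta)$-hub* if, for each $n$ in an infinite set, one can attach marks $\xi_l\in\{0,1\}$ so that the pairs $(X_l,\xi_l)$ are independent and identically distributed, $\mathbb P(\xi_l=1)=p$, and

$$\theta_n=\mathbb E\int\sum_lw_{nl}(x)\xi_l\,\mu(dx)$$

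satisfies $\liminf\theta_n\ge\theta>0$ along that set. The marking may depend on $n$.

**Lemma 1** *Let $\mu$ have a $(p,\theta)$-hub, and let $Y=\pm1$ be independent of $X$.*

*(a) If $\mathbb EY=0$ and $c>p/(2\theta^2)$, then for every sufficiently small $\varepsilon$, (1) fails infinitely often.*

*(b) If $\mathbb EY=1/3$, $\theta\ge2/5$ and $c>p\log3$, then $\mathbb P(L_n-L^*>1/16)\ge e^{-cn}$ infinitely often.*

**Proof** We use the standard change of measure. Put $\gamma=\mathbb EY$, and take the labels independent of the marked design. Under a second measure $\mathbb Q$, keep the law of the marked design and let the labels be conditionally independent, with mean $\gamma'$ at marked points and $\gamma$ elsewhere. Then

$$\mathbb E_{\mathbb Q}\int m_n\,d\mu=\gamma+(\gamma'-\gamma)\theta_n.\tag{6}$$

Let $H$ be the relative entropy of a sign with mean $\gamma'$ with respect to a sign with mean $\gamma$. Under $\mathbb Q$, $\log(d\mathbb Q/d\mathbb P)$ is a sum of $n$ independent bounded variables with mean $pH$, whose common law does not depend on $n$. By the law of large numbers, for any events $A_n$ and any $\eta>0$,

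$$\mathbb P(A_n)\ge e^{-n(pH+\eta)}\,(\mathbb Q(A_n)-o(1)).\tag{7}$$

For (a), choose $0<\theta'<\theta$ with $c>p/(2\theta'^2)$ and put $\gamma'=\varepsilon/\theta'$. Since $H\sim\gamma'^2/2$ as $\varepsilon\to0$, we have $pH<c\varepsilon^2$ for small $\varepsilon$. The error $\int|m_n|\,d\mu$ is at most one, so by (6) it exceeds $\varepsilon$ with $\mathbb Q$-probability at least $\gamma'\theta_n-\varepsilon$. This has a positive lower limit, and (7) applies.

For (b), take $\gamma'=-1$, so that $H=\log3$. We have

$$L_n-L^*\ge\tfrac13\,\mu\{m_n<0\}\ge-\tfrac13\int m_n\,d\mu.$$

By (6), the $\mathbb Q$-mean of $L_n-L^*$ is at least $(4\theta_n-1)/9\ge1/15-o(1)$. Hence $\mathbb Q(L_n-L^*>1/16)$ has a positive lower limit, and (7) applies again. ∎

Every $\mu$ has a $(1,1)$-hub. If it also has a hub with

$$p=\frac q{1+q},\qquad\theta=\frac1{2(1+q)}\tag{8}$$

for some $q>0$, then the conclusion of (a) holds for every $c>\min\{1/2,\,2q(1+q)\}$. Treating $q\le1/4$ and $q>1/4$ separately, we see that it holds for every

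$$c>5q/2.\tag{9}$$

**Lemma 2** *Let $W$ be regular and $h_n\to0$. Let $G$ be a bounded Borel set of volume $|G|>0$ on which $W\ge t>0$, and put*

$$q=\frac1{t|G|^2}\int_G\int_GW(u-v)\,du\,dv.\tag{10}$$

*Then some compactly supported $\mu$ has a hub with the parameters (8).*

**Proof** Regularity gives $q>0$. We construct $\mu$ at random, repeating at infinitely many scales a center surrounded by points of $G$.

Let $r=\sup_{u\in G}|u|$. For $i\ge1$ put $U_{i0}=0$, and let the $U_{ij}$, $1\le j\le i$, be independent and uniform on $G$. An *address* is a sequence $\omega$ of independent digits, independent of the array $U$, with

$$\mathbb P(\omega_i=0)=p,\qquad\mathbb P(\omega_i=j)=(1-p)/i\quad(1\le j\le i).$$

Its *prefix* at level $i$ is $(\omega_1,\dots,\omega_{i-1})$. Let $\pi_i>0$ be the smallest probability of such a prefix. For integers $n_1<n_2<\cdots$ put

$$b_i=h_{n_i},\qquad X(\omega)=\sum_{j\ge1}b_jU_{j\omega_j},\qquad S_i(\omega)=\sum_{j<i}b_jU_{j\omega_j}.$$

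Write $\phi(s)=\sup_{|x|\ge s}W(x)$. Choose the $n_i$ successively, so large that $n_i\pi_i\ge i$, that $b_i\le b_{i-1}/i$ for $i\ge2$, and that for two independent addresses

$$\mathbb E\Big[\phi\Big(\frac{|S_i(\omega)-S_i(\omega')|}{b_i}-4r\Big)I_{[\text{the prefixes differ}]}\Big]\le\frac{\pi_i}i.\tag{11}$$

The last requirement can be met by dominated convergence. Indeed, $\phi$ is bounded and vanishes at $+\infty$, and different prefixes give different values of $S_i$ almost surely. Note that $\sum_{j>i}b_j\le b_i/i$. Let $\mu$ be the conditional law of $X(\omega)$ given $U$. It has compact support.

Fix $i$ and let $n=n_i$. Generate $X$ and $X_1,\dots,X_n$ from independent addresses $\omega$ and $\omega^1,\dots,\omega^n$, using the same array $U$. Put $\xi_l=I_{[\omega^l_i=0]}$. Let $\pi\ge\pi_i$ be the probability of the prefix of $\omega$, and set

$$W_l=W\Big(\frac{X-X_l}{b_i}\Big),\qquad N_1=\frac1{n\pi}\sum_lW_l\xi_l,\qquad N_0=\frac1{n\pi}\sum_lW_l(1-\xi_l).$$

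When $N_1>0$, the total weight of the marked points is $N_1/(N_1+N_0)$. In estimating it we condition on $\omega_i\ne0$ and average over everything else, including $U$.

If $\omega^l$ has the same prefix as $\omega$, then

$$W_l=W(U_{i\omega_i}-U_{i\omega_i^l}+s_l),\qquad|s_l|\le2r/i.$$

Given the addresses, $s_l$ is independent of the row $(U_{ij})_j$. If also $\omega^l_i\ne\omega_i$, deleting $s_l$ changes $W_l$ in mean absolute value by at most

$$\delta_i=\sup_{|s|\le2r/i}\frac1{|G|}\int|W(u+s)-W(u)|\,du.$$

By continuity of translation in $L_1$, $\delta_i\to0$.

We split $\mathbb EN_0$ into three parts. Points with a different prefix contribute at most $1/i$, by (11). Points with the same prefix and the same $i$-th digit contribute at most $(\sup W)/i$. The other unmarked points contribute at most $(1-p)(qt+\delta_i)$, by (10). Since $(1-p)q=p$,

$$\mathbb EN_0\le pt+o(1)\qquad(i\to\infty).$$

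Let $N$ be the number of marked points with the same prefix as $\omega$. Since $W\ge t$ on $G$,

$$N_1\ge\frac{tN}{n\pi}-R,\qquad\text{where }R\ge0\text{ and }\mathbb ER\le\delta_i.$$

Given $\omega$, the variable $N/(n\pi)$ has mean $p$ and variance at most $1/i$. Hence $\mathbb P(N_1<s)\to0$ for each $0<s<pt$. By Jensen's inequality,

$$\mathbb E\sum_lw_{nl}(X)\xi_l\ge\mathbb E\frac s{s+N_0}-\mathbb P(N_1<s)\ge\frac s{s+pt}-o(1).$$

Let $s\uparrow pt$ and remove the conditioning. The numbers $\theta_{n_i}\in[0,1]$, which are functions of $U$, then satisfy

$$\liminf_i\mathbb E\theta_{n_i}\ge(1-p)/2=\theta.$$

By Fatou's lemma applied to $1-\theta_{n_i}$, some realization of $U$ has $\limsup_i\theta_{n_i}\ge\theta$. Fix this realization and pass to a subsequence. ∎

The next lemma uses the rearrangement argument behind the weak Young inequality (Lieb and Loss, 2001, Section 4.3).

**Lemma 3** *For $d\ge3$ and every regular kernel, $G$ and $t$ in Lemma 2 can be chosen so that $q\le4\,(3/4)^{d/2}$.*

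**Proof** Put $\Lambda=\sup_{s>0}s\,|\{W>s\}|^{2/3}$. This is positive and finite because $W\in L_{3/2}$. Given $\eta>0$, choose $t$ so that the bounded set $G=\{W>t\}$ satisfies $\Lambda\le(1+\eta)t|G|^{2/3}$.

Let $G^*$ be the centered Euclidean ball of volume $|G|$, and let $R$ be its radius. Let $W^*$ be the symmetric decreasing rearrangement of $W$. If $W^*(x)>s$, then $|\{W>s\}|\ge(|x|/R)^d|G|$. Consequently

$$W^*(x)\le(1+\eta)\,t\,(|x|/R)^{-2d/3}.$$

Riesz's rearrangement inequality (Lieb and Loss, 2001, Theorem 3.7) gives

$$\int_G\int_GW(u-v)\,du\,dv\le\int_{G^*}\int_{G^*}W^*(u-v)\,du\,dv.$$

Hence $q\le(1+\eta)\,\mathbb E|V-V'|^{-2d/3}$, where $V,V'$ are independent and uniform on the Euclidean unit ball.

Let $V_1$ be the first coordinate of $V$. Two unit balls with centers at distance $s$ share a fraction $\mathbb P(2|V_1|>s)$ of their volume. Thus $|V-V'|$ has density $d\,s^{d-1}\mathbb P(2|V_1|>s)$. Since $V_1^2$ has the beta law with parameters $1/2$ and $(d+1)/2$,

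$$\mathbb E|V-V'|^{-2d/3}=3\,\mathbb E(2|V_1|)^{d/3}=3\cdot2^{d/3}\,\frac{\Gamma(d/6+1/2)\,\Gamma(d/2+1)}{\sqrt\pi\,\Gamma(2d/3+1)}.$$

We apply Stirling's bounds, valid for $x>0$:

$$1\le\frac{\Gamma(x+1)}{\sqrt{2\pi x}\,(x/e)^x}\le e^{1/(12x)},\qquad\Gamma(x+\tfrac12)\le\sqrt{2\pi}\,(x/e)^x.$$

They give

$$q\le(1+\eta)\,3\sqrt{3/2}\;e^{1/(6d)}\,(3/4)^{d/2}.$$

For $d\ge3$ we have $3\sqrt{3/2}\,e^{1/(6d)}<3.9$, so a small $\eta$ suffices. ∎

We turn to the positive results. Write $h=h_n$, let $\|\cdot\|$ be the norm of $L_1(\mu)$, and put

$$M(x)=\int W\Big(\frac{x-z}h\Big)\mu(dz),\qquad\psi(x,z)=\frac{W((x-z)/h)}{M(x)},\qquad a(z)=\int\psi(x,z)\,\mu(dx).$$

The function $M$ is positive on the support of $\mu$. Translating and scaling $\mu$ in (3), and using Fubini's theorem, we obtain

$$a(z)\le\kappa(W),\qquad\int a\,d\mu=1.\tag{12}$$

Finally, set

$$f_n(x)=\frac1n\sum_l\psi(x,X_l),\qquad g_n(x)=\frac1n\sum_lY_l\,\psi(x,X_l),$$

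$$\Delta_n=\|f_n-1\|+\|g_n-m\|.$$

The following lemma is essentially in Devroye and Krzyżak (1989). We include its proof for completeness.

**Lemma 4** *For a regular kernel, $\kappa(W)<\infty$, and under (4), $\mathbb E\Delta_n\to0$.*

**Proof** Choose $\beta>0$ and a grid so fine that $W(u-v)\ge\beta$ whenever $u,v$ lie in the same cube $C$. On $z+hC$ we have $M\ge\beta\mu(z+hC)$, and therefore

$$\int_{z+hC}\psi(x,z)\,\mu(dx)\le\beta^{-1}\sup_CW.$$

Summing over $C$ proves that $\kappa(W)<\infty$. It also shows that, for each $\eta>0$,

$$\sup_z\int_{|x-z|>\eta}\psi(x,z)\,\mu(dx)\to0.$$

Hence $\int\psi(\cdot,z)u(z)\,\mu(dz)\to u$ in $L_1(\mu)$ for bounded uniformly continuous $u$. These functions are dense, and by (12) the operators have norm at most $\kappa(W)$. It follows that $\|\mathbb Eg_n-m\|\to0$.

Next,

$$\mathbb E|g_n(x)-\mathbb Eg_n(x)|\le\min\Big\{2,\Big(\frac{\sup W}{nM(x)}\Big)^{1/2}\Big\}.$$

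A fixed ball $S$ meets $O(h^{-d})$ cubes $hC$. For each fixed $T$, therefore,

$$\mu\{x\in S:nM(x)\le T\}=O\big(1/(nh^d)\big)\to0.$$

Thus $\mathbb E\|g_n-m\|\to0$. Taking $Y\equiv1$ gives $\mathbb E\|f_n-1\|\to0$. ∎

**Lemma 5** *Every regular kernel has $\kappa(W)\ge(4/3)^{d/2}$, with equality for $W(x)=e^{-|x|^2/2}$.*

**Proof** The sharp Young inequality of Beckner (1975) and Brascamp and Lieb (1976), with all three exponents equal to $3/2$, states that

$$\int W\,(W*W)\,dx\le(3/4)^{d/2}\Big(\int W^{3/2}\,dx\Big)^2.$$

Take $\mu$ in (3) with density proportional to $W$. By the Cauchy–Schwarz inequality,

$$\kappa(W)\ge\int\frac{W^2}{W*W}\,dx\ge\frac{(\int W^{3/2}\,dx)^2}{\int W\,(W*W)\,dx}\ge(4/3)^{d/2}.$$

Now let $W(x)=e^{-|x|^2/2}$, let $\mu$ be arbitrary, and take $h=1$. Put $u(x)=e^{-|x|^2/4}/M(x)$. The integral in (3) is

$$A=\int u^2M\,d\mu=\int e^{-|x|^2/4}u(x)\,\mu(dx),$$

and it is finite by Lemma 4. We compare it with an energy. (For the relation between energies and integrals of $1/M$, compare Leinster and Meckes (2016).) As in Schur's test, the symmetry of $W$ and the inequality $2u(x)u(z)\le u(x)^2+u(z)^2$ give

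$$\iint W(x-z)u(x)u(z)\,\mu(dx)\mu(dz)\le A.\tag{13}$$

Define $F(y)=\int e^{-|x-y|^2}u(x)\,\mu(dx)$. Completing squares shows that

$$W(x-z)=\Big(\frac2\pi\Big)^{d/2}\int e^{-|x-y|^2}e^{-|z-y|^2}\,dy,$$

$$e^{-|x|^2/4}=\Big(\frac4{3\pi}\Big)^{d/2}\int e^{-|x-y|^2}e^{-|y|^2/3}\,dy.$$

The first identity turns (13) into $\int F^2\,dy\le(\pi/2)^{d/2}A$. The second identity and the Cauchy–Schwarz inequality then give

$$A^2=\Big(\frac4{3\pi}\Big)^d\Big(\int F(y)e^{-|y|^2/3}\,dy\Big)^2\le\Big(\frac4{3\pi}\Big)^d\Big(\frac{3\pi}2\Big)^{d/2}\Big(\frac\pi2\Big)^{d/2}A=\Big(\frac43\Big)^{d/2}A.$$

Hence $A\le(4/3)^{d/2}$. ∎

**Proof of Theorem 1** For $d\le2$, apply Lemma 1(a) to the $(1,1)$-hub of a point mass. For $d\ge3$, combine Lemmas 2 and 3 with (9).

If $d\ge20$, then $q\le4(3/4)^{10}<1/4$, so $\theta\ge2/5$. Moreover, $p\log3<5\,(3/4)^{d/2}$. Lemma 1(b) now gives (5). ∎

**Proof of Theorem 2** In view of Lemma 5 and Theorem 1, only the admissibility of $1/(11\kappa)$ remains, where $\kappa=\kappa(W)$. Since $g_n=m_nf_n$ and $|m_n|\le1$,

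$$\|m_n-m\|\le\Delta_n.$$

We use the martingale method of Yurinskii (1974). The gain from $\kappa^2$ to $\kappa$ comes from the bound $\mathbb Ea(X)^2\le\kappa$, which follows from (12).

Let $\Delta_n^{(l)}$ be obtained from $\Delta_n$ by deleting the $l$-th terms of $f_n$ and $g_n$, keeping the factor $1/n$. Let $\mathbb E_l$ denote expectation given the first $l$ observations, and put $T_l=\mathbb E_l(\Delta_n-\Delta_n^{(l)})$. Since $\Delta_n^{(l)}$ does not involve the $l$-th observation,

$$\Delta_n-\mathbb E\Delta_n=\sum_l(T_l-\mathbb E_{l-1}T_l).$$

The triangle inequality gives $|T_l|\le2a(X_l)/n$. Hence

$$|T_l|\le b:=2\kappa/n,\qquad\mathbb E_{l-1}T_l^2\le4\kappa/n^2.$$

For $0<s<3/b$, expansion of the exponential yields

$$\log\mathbb E_{l-1}e^{s(T_l-\mathbb E_{l-1}T_l)}\le\mathbb E_{l-1}(e^{sT_l}-1-sT_l)\le\frac{2\kappa s^2}{n^2(1-sb/3)}.$$

Iterate this bound and apply Markov's inequality with $s=t/(4\kappa/n+bt/3)$. The result is

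$$\mathbb P(\Delta_n-\mathbb E\Delta_n>t)\le\exp\Big(-\frac{nt^2}{\kappa(8+4t/3)}\Big).$$

The error never exceeds two, so we may assume $\varepsilon\le2$. Take $t=\varepsilon-\mathbb E\Delta_n$, which tends to $\varepsilon$ by Lemma 4. Since $8+4t/3\le32/3<11$, inequality (1) holds with $c=1/(11\kappa)$ for all large $n$. ∎

**Proof of Theorem 3** All distances are now taken in the given norm.

Aldaz's inequality $\kappa(I_B)\le\tau$ has a short proof by the Caro–Wei selection argument. Assume $\mu(B)>0$, since otherwise the integral in (3) vanishes, and put $\mu'=\mu(\cdot\mid B)$. Draw an infinite independent sample from $\mu'$, and retain each point whose distance from every earlier point exceeds one. At most $\tau$ points are retained. Taking expectations,

$$\tau\ge\sum_{j\ge0}\int(1-\mu'(x+B))^j\,\mu'(dx)=\int\frac{\mu'(dx)}{\mu'(x+B)}\ge\int_B\frac{\mu(dx)}{\mu(x+B)}.$$

Theorem 2 now gives $\tau\ge(4/3)^{d/2}$ and $c^*\ge1/(11\tau)$.

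Choose $u_1,\dots,u_\tau\in B$ at mutual distances greater than one. None of them is zero, because $\tau\ge2$. After a slight contraction they lie in the interior of $B$ and keep their separation. Let $G$ be the union of sufficiently small equal balls around them. With $t=1$, formula (10) gives $q=1/\tau$. By Lemma 2 and (9), $c^*\le5/(2\tau)$.

For the nearest neighbor estimate we construct nested finite families of disjoint closed balls, starting from one ball of mass $\pi_0=1$. Inside every ball of level $i-1$, place $J_i$ homothetic copies of $\{0,u_1,\dots,u_\tau\}$. Make the copies so small that the diameter of each is less than its distance from every other copy of that level. Replace their points by small balls, each of mass

$$\pi_i=\frac{\pi_{i-1}}{(\tau+1)J_i},$$

and mark the balls corresponding to $0$.

Choose the radii, tending to zero with $i$, so small that the following holds for every $x$ in an unmarked ball. All points of its own ball are closer to $x$ than all points of the marked ball of the same copy. These in turn are closer to $x$ than all points of the remaining balls of that level. The masses define a probability measure $\mu$ on the intersection of the levels.

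Since $k_n/n\to0$, we can choose $n_i$ and $J_i$ successively so that $n_i\pi_i/k_{n_i}\to1/2$. Take $n=n_i$, $k=k_{n_i}$, and a point $x$ in an unmarked ball of level $i$. Let $N$ count the observations in its ball, and $N'$ those in the marked ball of the same copy. Both are binomial with parameters $n_i$ and $\pi_i$. Since $k\to\infty$, both $N/k$ and $N'/k$ tend to $1/2$ in probability. The marked observations have weight at least $\min(N',k-N)/k$ at $x$, and this also tends to $1/2$ in probability.

The marked balls have total mass $1/(\tau+1)$. Hence $\mu$ has a hub with the parameters (8) for $q=1/\tau$, and (9) completes the proof. ∎
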